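# The Cost of De-biasing Demand Predictions in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When prices and customer contexts react to past sales, the error of the maximum likelihood demand prediction need not be centered at zero, even asymptotically. Wang, Chen, Chang and Ge (2020) propose a de-biased prediction that does not require knowing the diversity constant $\kappa$ of the contexts. It converges more slowly than $T^{-1/2}$. We determine how far any such method can be improved, asking only that its error be asymptotically symmetric in every admissible market.

If $\kappa$ is unknown, every rate slower than $T^{-1/2}$ is attainable. The rate $T^{-1/2}$ itself fails in every market, including markets without feedback, at almost every parameter. If $\kappa$ is known, the best normal or mixed normal limit has, in every market, the variance $\sigma_\kappa^2\asymp1/\kappa$ of the least informative stationary market. A symmetric non-normal error can be smaller by a factor of order $\sqrt{\log(1/\kappa)}$, and no more. All three lower bounds follow from one inequality for the characteristic function of the error. The upper bounds use a self-stabilizing whitening procedure and a deconvolution step.

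## 1. Introduction

A seller who learns while pricing ends the season with a log of prices, customer features and purchases. This log is then used to predict demand. Predictions are averaged, passed to inventory models and surrounded by simulated error bands, so one would like their errors to be centered at zero.

We use the model of Wang et al. (2020). In period $t=1,\dots,T$ a customer arrives with context $x_t$, is offered a price $p_t$, and generates the demand
$$d_t=f(p_t,x_t;\theta)+\xi_t,$$
where $\theta\in\mathbb R^d$ is unknown and $\xi_t$ is noise. There are two kinds of feedback: the seller's prices respond to the history, and so does the population of arriving customers. The only restriction is that each context distribution is diverse enough to supply Fisher information at least $\kappa I$.

Under such feedback, the error of the maximum likelihood estimate can have an asymmetric limit law. Wang et al. call this *distributional bias*, and they seek an estimate that is asymptotically normal around the truth. Their method does not use the value of $\kappa$. In the scalar case its standard error has order $T^{-\upsilon/2}$, for a tuning exponent $\upsilon\in(1/2,1)$.

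This leaves two questions. Can some method reach $\upsilon=1$? Can it become more accurate when the market turns out to be far more informative than $\kappa$ guarantees?

### 1.1. Our contribution: the accuracy of predictions without distributional bias

We call a prediction *de-biased* if its error is asymptotically symmetric about zero in every admissible market (Definition 1). No form is imposed on the predictor. Let $\sigma_\kappa^2\asymp1/\kappa$ be the largest Cramér–Rao variance among admissible markets with i.i.d. periods.

| Value of $\kappa$ | Limit law of the error | Best possible scale of the error |
|---|---|---|
| unknown | symmetric, or normal | any scale $\gg T^{-1/2}$, but not $T^{-1/2}$ |
| known | centered normal or mixed normal | $\sigma_\kappa/\sqrt T$, with sharp constant |
| known and small | symmetric | of order $\sigma_\kappa/\sqrt{T\log(1/\kappa)}$ |

The lower bounds hold in **every** market, at almost every $\theta$. They apply, for example, in a well-conditioned i.i.d. market where maximum likelihood is normal and efficient. The cost arises because the contexts could have become less informative, whether or not they did.

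The last row rests on a fact of independent interest (Proposition 2). Suppose an estimator of a normal mean must have a symmetric error under every stopping rule. Then its best accuracy after $n$ observations has order $1/\sqrt{\log n}$.

Our upper bounds need a new procedure, because the intervals of Wang et al. are not valid in the stated generality. Section 3 gives a market in which their coverage is arbitrarily small at every $\theta$, while Wald's interval is exact.

### 1.2. De-biasing methods for adaptively collected data

*Whitening.* Following Deshpande et al. (2018), Wang et al. add weighted residuals to a pilot estimate. The weights form a non-anticipating matrix $W$. The error is treated as $\mathcal N(0,WDW^\top)$, where $D$ holds the noise variances, and their uniform band is simulated from this law. An error with such a mixed normal law is symmetric, so our lower bounds apply to every method that achieves this goal.

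*Studentized pivots.* Zhang et al. (2020), Hadad et al. (2021), Khamaru et al. (2021) and Ying et al. (2023) make the error asymptotically normal after division by a random standard error. The ratio and the standard error may be dependent, so the error itself need not be mixed normal. Khamaru et al. (Section 3.2.2) stress this distinction. Our bounds do not restrict such pivots. They show that an estimator which beats the table must have an asymmetric error in some market.

### 1.3. Related works

Lai and Wei (1982) proved normality of least squares under a stability condition on the design. Shen et al. (2026) develop an efficiency theory under directional stability.

Without stability, Khamaru et al. (2021) and Lattimore (2023) construct designs in which adaptivity multiplies the squared error by a factor of order $d\log T$. Iterated-logarithm losses are proved by Kirichenko and Grünwald (2020) and Vovk and Wang (2026). These bounds concern specially chosen designs or stopping rules and do not constrain the shape of the error. We add the requirement of symmetry and obtain a loss that is polynomial in $1/\kappa$ and occurs in every well-conditioned market.

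Closest in spirit is the result of Chen and Andrews (2023) that only the last batch of an experiment is usable for inference conditional on an unrestricted adaptive design and target. Our requirement is unconditional and our target is fixed.

We borrow four ideas:

- Analytic continuation in the local parameter appears in Bickel's proof of the convolution theorem of Hájek (1970); see Roussas (1972).
- The passage from pointwise hypotheses to almost-everywhere conclusions follows Bahadur (1964).
- Our whitening procedure extends the fixed-information stopping rule of Lai and Siegmund (1983).
- Deconvolution kernels and their logarithmic rates go back to Carroll and Hall (1988) and Stefanski and Carroll (1990).

### 1.4. Notations and paper organization

We write $\Rightarrow$ for convergence in distribution, $Z$ for a standard normal variable, and $C$ for constants whose value may change. Probability laws converge *vaguely* to a sub-probability measure $\mu$ if the integrals of all compactly supported continuous functions converge. We put $\hat\mu(\omega)=\int e^{i\omega y}\mu(dy)$.

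Section 2 states the assumptions, Section 3 gives the counterexample, and Section 4 proves the lower and upper bounds. Section 5 concludes. Auxiliary proofs follow the references.

## 2. Models and Assumptions

### 2.1. Assumptions on the demand model

**(A1)** The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. A known feature map satisfies $\|\phi(p,x)\|\le1$. Put $\phi_t=\phi(p_t,x_t)$ and $\eta_t=\langle\phi_t,\theta\rangle$. Given the past and $(p_t,x_t)$, the demand has density $\exp\{d_t\eta_t-A(\eta_t)\}$ with respect to a fixed measure. Either $A(\eta)=\eta^2/2$ (linear demand with standard normal noise) or $A(\eta)=\log(1+e^\eta)$ (logistic demand).

These are the two leading models of Wang et al. In both, $f(p,x;\theta)=A'(\langle\phi(p,x),\theta\rangle)$, $0<A''\le1$ and $|(\log A'')'|\le1$.

Fix a query $(p_*,x_*)$ and write $v=\phi(p_*,x_*)$ and $f(\theta)=A'(\langle v,\theta\rangle)$.

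**(A2)** There is a pair $(p_0,x_0)$ such that $v$ is not a multiple of $\phi(p_0,x_0)$.

For $d\ge2$ and $v\ne0$, (A2) follows from (B1) below.

### 2.2. Assumptions on the market

For a context law $\gamma$ and a measurable price rule $\pi$, let
$$Q_{\gamma,\pi}(\theta)=\int A''(\langle\phi,\theta\rangle)\,\phi\phi^\top\,\gamma(dx),\qquad \phi=\phi(\pi(x),x).$$
Call $\gamma$ *$\kappa$-diverse* if $Q_{\gamma,\pi}(\theta)\succeq\kappa I$ for all $\pi$ and all $\theta\in\Theta$. Up to a constant factor in $\kappa$, this is Assumption (D1) of Wang et al.

**(B1)** Some law $\gamma_0$ is $\kappa_0$-diverse, with $\kappa_0>0$. Throughout, $0<\kappa\le\kappa_0$.

Let $H_t$ be the history through period $t$. A *market* specifies the law of $x_t$ given $H_{t-1}$ and the law of $p_t$ given $(H_{t-1},x_t)$, for $t\le T$. The class $\mathfrak M_T(\kappa)$ consists of the markets whose context laws are all $\kappa$-diverse.

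As in Wang et al., the horizon is part of the model. Limits are therefore taken along sequences $\mathcal M_T\in\mathfrak M_T(\kappa)$. A *stationary regime* uses one pair $(\gamma,\pi)$, with $\gamma$ $\kappa$-diverse, in every period.

Taking suprema over stationary regimes, define
$$\varsigma_\kappa^2(\theta)=\sup_{\gamma,\pi}v^\top Q_{\gamma,\pi}(\theta)^{-1}v,\qquad 
\sigma_\kappa^2(\theta)=\sup_{\gamma,\pi}\nabla f(\theta)^\top Q_{\gamma,\pi}(\theta)^{-1}\nabla f(\theta).$$
Thus $\sigma_\kappa=A''(\langle v,\theta\rangle)\,\varsigma_\kappa$.

**Lemma 1.** *Both $\varsigma_\kappa^2$ and $\sigma_\kappa^2$ are continuous on $\Theta$ and lie in $[c_0/\kappa,\,1/\kappa]$, where $c_0>0$ does not depend on $\kappa$.*

### 2.3. Assumptions on the predictor

A predictor $\hat f_T$ is any measurable function of $H_T$ and independent auxiliary randomness. Put $\Delta_T(\theta)=\sqrt T(\hat f_T-f(\theta))$.

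**Definition 1.** A predictor is *$\kappa$-de-biased* if
$$\mathbb E_\theta^{\mathcal M_T}\,g(\Delta_T(\theta))\to0$$
for every $\theta\in\Theta$, every sequence $\mathcal M_T\in\mathfrak M_T(\kappa)$, and every odd, continuous, compactly supported $g$.

The definition requires no moments, no standard error and no uniformity in $\theta$. It holds if, for each $\theta$ and each market sequence, some deterministic rescaling of the error converges to a symmetric law with no atom at zero. It also holds if $((\hat f_T-f)/\hat\sigma_T,\sqrt T\hat\sigma_T)\Rightarrow(Z,\Sigma)$ with $\Sigma\in[0,\infty]$ independent of $Z$.

## 3. Limitation of the Existing Whitening Intervals

Consider linear demand with $d=1$, $\phi(p,x)=x\in[-1,1]$ and $v=1$. For positive contexts, Algorithm 2 of Wang et al. gives each period the weight $w_t=T^{-\upsilon}$ until $\sum_t w_tx_t$ reaches one. The last of these weights is reduced so that the sum is exactly one, and all later weights are zero.

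The error of their estimate is then $\sum_t w_t\xi_t$. The standard error used in their proofs is $(\sum_t w_t^2)^{1/2}$.

**Proposition 1.** *Fix $\alpha,\delta\in(0,1)$. There are $\kappa>0$ and a $\kappa$-diverse context process, depending on neither $T$ nor $\theta$, with the following properties.*

1. *Wald's interval has coverage exactly $1-\alpha$ for every $T$ and every $\theta$.*
2. *For every $\upsilon\in(1/2,1)$ and every $\theta$, the nominal $1-\alpha$ whitening interval has limiting coverage at most $\delta$.*

The market watches a contrast of demands that does not involve $\theta$. It uses this contrast to control when the weights run out.

Proposition 1 contradicts Theorems 1–3 in the arXiv version of Wang et al. The gap is in the proof of their Lemma 2, which rescales the argument of a characteristic function by a power of the random matrix $WDW^\top$. Section 4.2 avoids the problem by making the variance asymptotically deterministic.

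## 4. Main Results and Analysis

Section 4.1 proves the lower bounds. Section 4.2 attains them for normal limits, and Section 4.3 attains the logarithmic gain.

### 4.1. Analysis of de-biased predictors

**Theorem 1.** *Let $\hat f_T$ be $\kappa$-de-biased, and let $\mathcal M_T\in\mathfrak M_T(\kappa)$ be any market sequence. Every subsequence of horizons has a further subsequence along which the following holds for Lebesgue-almost every $\theta\in\Theta$. Each vague limit point $\mu$ of the law of $\Delta_T(\theta)$ satisfies*
$$|\hat\mu(\omega)|\le4\Big(2+\frac{\sigma_\kappa^2(\theta)\,\omega^2}{\kappa}\Big)\exp\Big\{-\frac{\sigma_\kappa^2(\theta)\,\omega^2}{2}\Big\}\qquad\text{for all }\omega\in\mathbb R.\tag{1}$$

The right side does not involve the information in $\mathcal M_T$.

The proof passes from an uninformative stationary regime to $\mathcal M_T$, one short block of periods at a time. Symmetry forces each block to leave the imaginary part of the conditional characteristic function asymptotically unchanged. The next lemma shows that the real part can then change only slightly.

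**Lemma 2.** *Let $J>0$ and $s\in\mathbb R$. Let $D$ be an entire function with $|D(x+iy)|\le e^{Jy^2/2}$. If $e^{-ish}D(h)$ is real for all real $h$, then $|D(h)|\le e^{-s^2/(2J)}$ for all real $h$.*

*Proof of Lemma 2.* The function $F(h)=e^{-ish}D(h)$ satisfies $|F(x+iy)|\le e^{sy+Jy^2/2}$. On the line $y=-s/J$ this bound equals $e^{-s^2/(2J)}$. Since $F(\bar h)=\overline{F(h)}$, the same bound holds on the line $y=s/J$. The function $F$ is bounded between the two lines, so the maximum principle for a strip gives the claim. $\square$

*Proof of Theorem 1.* Fix $\omega\in\mathbb R$, a nonzero $u\in\mathbb R^d$, a stationary regime with information $Q(\theta)$, and positive integers $K,N$. Let
$$e_N(y)=e^{i\omega y}(1-|y|/N)_+,\qquad g=\operatorname{Im}e_N.$$
Then $g$ is odd, continuous and compactly supported.

For $0\le j\le K$, put $t_j=\lfloor jT/K\rfloor$. Let $\mathcal M^j$ follow $\mathcal M_T$ through period $t_j$ and the stationary regime afterwards. Write $\mathbb E^j$ for expectation in this market, with the conventions $\mathbb E^{-1}=0$ and $t_{-1}=0$. Each $\mathcal M^j$ belongs to $\mathfrak M_T(\kappa)$, and $\mathcal M^K=\mathcal M_T$.

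*Step 1: conditional symmetry.* Define
$$\delta_j(\theta)=\mathbb E^j_\theta[g(\Delta_T(\theta))\mid H_{t_{j-1}}]-\mathbb E^{j-1}_\theta[g(\Delta_T(\theta))\mid H_{t_{j-1}}],\qquad \epsilon_{T,j}(\theta)=\mathbb E_\theta|\delta_j(\theta)|\le2.$$
The transition kernels define these quantities for every history and every $\theta\in\mathbb R^d$, and they are measurable in $\theta$. We claim that
$$\epsilon_{T,j}(\theta)\to0\qquad\text{for every }\theta\in\Theta.\tag{2}$$

For $j=0$ this is Definition 1. For $j\ge1$, consider two markets that follow $\mathcal M_T$ through period $t_{j-1}$. The first continues as $\mathcal M^j$ if $\delta_j(\theta)>0$ and as $\mathcal M^{j-1}$ otherwise. The second makes the opposite choice.

Both markets belong to $\mathfrak M_T(\kappa)$, so both expectations of $g(\Delta_T(\theta))$ tend to zero. Their difference is $\epsilon_{T,j}(\theta)$, which proves (2).

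*Step 2: an analytic function.* Put $\theta_h=\theta+hu/\sqrt T$. Let $\mathbb E^i_{\theta,h}$ denote expectation in $\mathcal M^i$ when demands follow $\theta$ through period $t_{j-1}$ and $\theta_h$ afterwards. Define
$$D_T(h)=\tfrac12\big(\mathbb E^j_{\theta,h}-\mathbb E^{j-1}_{\theta,h}\big)\,e_N(\Delta_T(\theta)).$$
With $z_t=\langle\phi_t,u\rangle/\sqrt T$, the likelihood ratio against $h=0$ is
$$\Lambda(h)=\prod_{t>t_{j-1}}\exp\{hz_td_t-A(\eta_t+hz_t)+A(\eta_t)\}.$$
For large $T$, this is analytic on any fixed disc $|h|\le R$.

Let $h=x+iy$. Given the past and $(p_t,x_t)$, the expected modulus of the $t$-th factor is
$$\exp\{A(\eta_t+xz_t)-\operatorname{Re}A(\eta_t+hz_t)\}=1+\tfrac12y^2z_t^2A''(\eta_t)+O(T^{-3/2}).$$
In a stationary period, $z_t^2A''(\eta_t)$ has conditional mean $u^\top Q(\theta)u/T$. At most $T/K+1$ periods in the product are not stationary, and in these it is at most $\|u\|^2/T$.

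Iterating conditional expectations bounds $\mathbb E|\Lambda(h)|$ in both markets. By the theorems of Fubini and Morera, $D_T$ extends analytically to the disc. Uniformly on the disc,
$$|D_T(x+iy)|\le(1+o(1))\,e^{Jy^2/2},\qquad J=u^\top Q(\theta)u+\|u\|^2/K.\tag{3}$$

*Step 3: the function is nearly real after a rotation.* Let $a=\langle\nabla f(\theta),u\rangle$ and $h\in[-R,R]$. Then $\Delta_T(\theta_h)=\Delta_T(\theta)-ah+O(T^{-1/2})$. Also,
$$|e_N(y-ah)-e^{-i\omega ah}e_N(y)|\le|ah|/N.$$
Consequently,
$$\big|\operatorname{Im}\big(e^{-i\omega ah}D_T(h)\big)\big|\le\tfrac12\mathbb E_\theta|\delta_j(\theta_h)|+|ah|/N+o(1).\tag{4}$$

Because $A''\le1$, the likelihood ratio of $\theta$ against $\theta_h$ has second moment at most $e^{R^2\|u\|^2}$ under $\theta_h$. The Cauchy–Schwarz inequality gives
$$\mathbb E_\theta|\delta_j(\theta_h)|\le e^{R^2\|u\|^2/2}\,\{2\epsilon_{T,j}(\theta_h)\}^{1/2}.$$
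The volume of $(\Theta+hu/\sqrt T)\setminus\Theta$ tends to zero uniformly for $|h|\le R$. Hence translation invariance, (2) and dominated convergence yield
$$\int_\Theta\int_{-R}^R\epsilon_{T,j}(\theta_h)^{1/2}\,dh\,d\theta\to0.\tag{5}$$

Now restrict $\omega$ and $u$ to rational values and $R$ to integers. Restrict the regime to a countable family whose functions $Q(\cdot)$ are uniformly dense among those of all regimes. Such a family exists because the space of continuous matrix functions on $\Theta$ is separable.

A diagonal argument gives a subsequence along which the inner integral in (5) tends to zero for almost every $\theta$, simultaneously for all these choices and all $K,N,j$. Fix such a $\theta$ and work along this subsequence.

*Step 4: passing to the limit.* By (3) and Montel's theorem, there is a locally uniform limit point $D^N$ of $D_T$ with $|D^N(0)|=\limsup_T|D_T(0)|$. It is entire and satisfies $|D^N(x+iy)|\le e^{Jy^2/2}$. By Step 3 and continuity,
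$$\big|\operatorname{Im}\big(e^{-i\omega ah}D^N(h)\big)\big|\le|ah|/N\qquad\text{for all real }h.$$
The functions $D^N$ again form a normal family. Each of their limit points as $N\to\infty$ satisfies the hypotheses of Lemma 2 with $s=\omega a$. Hence
$$\limsup_N\limsup_T|D_T(0)|\le e^{-\omega^2a^2/(2J)}.$$

Summed over $j=0,\dots,K$, the numbers $2D_T(0)$ telescope to $\mathbb E_\theta^{\mathcal M_T}e_N(\Delta_T(\theta))$. Every vague limit point therefore satisfies
$$|\hat\mu(\omega)|\le2(K+1)\,e^{-\omega^2a^2/(2J)}.\tag{6}$$

*Step 5: optimization.* Put $\sigma^2=\nabla f^\top Q^{-1}\nabla f$, evaluated at $\theta$. Let $u$ tend to $Q^{-1}\nabla f$, and take $K=1+\lfloor\sigma^2\omega^2/\kappa\rfloor$. In the limit, $a=u^\top Qu=\sigma^2$ and $\|u\|^2\le\sigma^2/\kappa$. Thus
$$\frac{\omega^2a^2}{J}=\frac{\omega^2\sigma^4}{\sigma^2+\|u\|^2/K}\ge\omega^2\sigma^2-\frac{\omega^2\|u\|^2}{K}\ge\omega^2\sigma^2-1.$$
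Since $2\sqrt e<4$, (6) gives (1) with $\sigma$ in place of $\sigma_\kappa$. Let $\sigma$ approach $\sigma_\kappa(\theta)$ within the countable family, and extend to all $\omega$ by continuity. $\square$

The three lower bounds follow.

**Corollary 1.** *Let $\hat f_T$ be $\kappa$-de-biased, and let $\mathcal M_T\in\mathfrak M_T(\kappa)$ be arbitrary.*

1. *Suppose $\hat f_T$ is also $\kappa'$-de-biased for every $\kappa'\in(0,\kappa)$. Then for every $r<\infty$,*
$$\int_\Theta\Pr_\theta\big[|\hat f_T-f(\theta)|\le r/\sqrt T\big]\,d\theta\to0.$$
*In particular, the error is $O_P(T^{-1/2})$ only on a null set of parameters.*
2. *For almost every $\theta$, if $\Delta_T(\theta)\Rightarrow\sqrt V Z$ with $V$ independent of $Z$, then $V\ge\sigma_\kappa^2(\theta)$ almost surely.*
3. *If $\kappa$ is below an absolute constant, then for every $r>0$,*
$$\limsup_T\frac1{|\Theta|}\int_\Theta\Pr_\theta\bigg[|\hat f_T-f(\theta)|\le\frac{r\,\sigma_\kappa(\theta)}{\sqrt{T\log(1/\kappa)}}\bigg]d\theta\le r.$$

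*Proof of Corollary 1.* For part 1, start from any subsequence, apply Theorem 1 along a sequence $\kappa'\downarrow0$, and diagonalize. By Lemma 1, the right side of (1) tends to zero for each $\omega\ne0$. So for almost every $\theta$, all vague limit points are zero. Dominated convergence gives the claim along the resulting subsequence, and hence along the full sequence.

For part 2, note that $\hat\mu(\omega)=\mathbb Ee^{-V\omega^2/2}\ge\Pr[V\le t]\,e^{-t\omega^2/2}$. For $t<\sigma_\kappa^2$, letting $\omega\to\infty$ in (1) gives $\Pr[V\le t]=0$.

For part 3, Fourier inversion shows that $\mu$ has a density bounded by
$$\frac1{2\pi\sigma_\kappa}\int\min\big\{1,\,4(2+s^2/\kappa)e^{-s^2/2}\big\}\,ds=(1+o(1))\,\frac{\sqrt{2\log(1/\kappa)}}{\pi\sigma_\kappa},$$
where $o(1)$ refers to $\kappa\to0$. Since $2\sqrt2/\pi<1$, the corresponding interval has $\mu$-measure at most $r$. Apply the reverse Fatou lemma along subsequences. $\square$

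The null sets cannot be removed, because a Hodges-type modification makes the error vanish at any chosen parameter.

**Remark 1 (a known pricing policy).** Suppose a unit vector $u$ satisfies $\langle v,u\rangle\ne0$ and $\langle\phi(p,x_0),u\rangle=0$ for all $p$. In the proof, keep the pricing policy fixed and switch only the context law, to $(1-\kappa/\kappa_0)\delta_{x_0}+(\kappa/\kappa_0)\gamma_0$.

Then (3) holds with $J=\kappa/\kappa_0+1/K$. Consequently (1) holds with $\kappa_0\langle\nabla f,u\rangle^2/\kappa$ in place of $\sigma_\kappa^2$. In this case context feedback alone forces lower bounds of the same order, even if the predictor knows the pricing policy.

### 4.2. The whitening procedure

Let $m=\lceil T^{3/4}\rceil$. The pilot estimate $\tilde\theta$ maximizes the likelihood of the first $m$ periods over $\Theta$.

**Lemma 3.** *Uniformly over $\mathfrak M_T(\kappa)$, we have $\Pr_\theta[\|\tilde\theta-\theta\|\le T^{-1/3}]\to1$.*

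Algorithm 1 estimates $\psi=\langle v,\theta\rangle$. Wang et al. normalize the weight in each period. We normalize the remaining residual instead. Each unit of progress then costs the same amount of variance, whatever the market does.

> **Algorithm 1. Self-stabilizing whitening.**
>
> **Input:** the pilot $\tilde\theta$, a matrix $G\succ0$, a budget $b$, and a starting period. Write $|r|_G=(r^\top G^{-1}r)^{1/2}$.
>
> 1. Set $r=v$, $\lambda=|v|_G/b$ and $\hat\psi=\langle v,\tilde\theta\rangle$.
> 2. While $|r|_G>\sqrt\lambda$ and periods remain, take the next period $t$ and compute
> $$s_t=A''(\langle\phi_t,\tilde\theta\rangle),\qquad w_t=\lambda\,r^\top G^{-1}\phi_t/|r|_G.$$
> Then update
> $$\hat\psi\leftarrow\hat\psi+w_t\{d_t-f(p_t,x_t;\tilde\theta)\},\qquad r\leftarrow r-w_ts_t\phi_t.$$
>
> **Output:** $\hat\psi$.

**Lemma 4.** *Fix $c>0$ and a compact set of positive definite matrices containing $G$. Let $b\to\infty$ with $b\le T$. Condition on a starting history with $\|\tilde\theta-\theta\|\le T^{-1/3}$. Suppose that at least $b/c+b^{2/3}$ periods remain, and that $\mathbb E[s_t\phi_t\phi_t^\top\mid H_{t-1}]\succeq cG$ in each of them.*

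*Then, with probability tending to one, Algorithm 1 reaches $|r|_G\le\sqrt\lambda$ within $b/c+b^{2/3}$ periods. Moreover,*
$$\sqrt b\,(\hat\psi-\psi)/|v|_G\Rightarrow\mathcal N(0,1).$$
*Both conclusions are uniform over the markets, histories and matrices satisfying these conditions.*

*Proof of Lemma 4.* In one step, the new residual $r'$ satisfies
$$|r'|_G^2=|r|_G^2-2|r|_G\,s_tw_t^2/\lambda+s_t^2w_t^2|\phi_t|_G^2.$$
Use convexity of the norm, the inequality $\sqrt{a^2+x}\le a+x/(2a)$, and $|r|_G>\sqrt\lambda$. These give
$$(1-C\sqrt\lambda)\,\frac{s_tw_t^2}{\lambda}\le|r|_G-|r'|_G\le\frac{s_tw_t^2}{\lambda}.$$
Summing over steps, at every time,
$$\sum_t s_tw_t^2/\lambda^2\le b+C\sqrt b.\tag{7}$$
Once $|r|_G\le\sqrt\lambda$, the sum is also at least $b-C\sqrt b$.

The terms in (7) are bounded, and each has conditional mean at least $c$ while the loop runs. A run longer than $b/c+b^{2/3}$ periods would require a martingale deviation of order $b^{2/3}$ in $O(b)$ steps. By Azuma's inequality, this has vanishing probability.

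A Taylor expansion gives, with $r$ the final residual,
$$\hat\psi-\psi=\sum_t w_t\xi_t+\langle r,\tilde\theta-\theta\rangle+O\Big(\|\tilde\theta-\theta\|^2\sum_t|w_t|\Big).$$
The $s_t$ are bounded away from zero, so (7) implies $\sum_t|w_t|\le C\sqrt{T/b}$. The last two terms are therefore $o_P(b^{-1/2})$.

The first term is a martingale. Its conditional variances sum to
$$(1+o(1))\sum_t s_tw_t^2=(1+o_P(1))\,|v|_G^2/b.$$
Since $|w_t|\le C/b$ and the noise has bounded fourth moments, Lyapunov's condition holds after multiplication by $\sqrt b$. Under these two conditions the martingale central limit theorem gives the stated limit (Hall and Heyde 1980, Corollary 3.1).

The argument applies to arbitrary sequences satisfying the hypotheses, which gives uniformity. $\square$

**Theorem 2.**

1. *Let $b_T\to\infty$ with $b_T=o(T)$. There is a predictor, not depending on $\kappa$, such that*
$$\sqrt{b_T}\,(\hat f_T-f(\theta))\Rightarrow\mathcal N(0,\|\nabla f(\theta)\|^2)$$
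*for every $\kappa$, every $\theta$ and every sequence in $\mathfrak M_T(\kappa)$.*
2. *Given $\kappa$ and $\varepsilon\in(0,1)$, there is a predictor with $\Delta_T(\theta)\Rightarrow\mathcal N(0,V(\theta))$ for every $\theta$ and every sequence in $\mathfrak M_T(\kappa)$. The function $V$ is known and continuous, and $V\le\sigma_\kappa^2/(1-\varepsilon)$.*

*Proof of Theorem 2.* Start Algorithm 1 after the pilot periods and put $\hat f_T=A'(\hat\psi)$. In each part, apply Lemmas 3 and 4 and the delta method.

For part 1, take $G=I$, $b=b_T$ and $c=\kappa$.

For part 2, take $b=T-2m$, $c=1$ and
$$G=(1-\varepsilon)\,\frac{vv^\top}{\varsigma_\kappa^2(\tilde\theta)}+\varepsilon\kappa I.\tag{8}$$
By Cauchy–Schwarz, every $Q=Q_{\gamma,\pi}(\tilde\theta)$ satisfies $Q\succeq vv^\top/(v^\top Q^{-1}v)$. It also satisfies $Q\succeq\kappa I$. Hence $Q\succeq G$, and this inequality survives randomization of prices.

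Finally, $v$ is an eigenvector of $G$ and $\varsigma_\kappa^2\le\|v\|^2/\kappa$, so
$$\varsigma_\kappa^2(\tilde\theta)\le|v|_G^2\le\varsigma_\kappa^2(\tilde\theta)/(1-\varepsilon).\tag{9}$$
The continuity in Lemma 1 completes the proof. $\square$

In both parts, evaluating the limiting variance at $\tilde\theta$ gives point-wise confidence intervals with asymptotically exact coverage. Theorem 2 shows that parts 1 and 2 of Corollary 1 are sharp.

### 4.3. Construction of symmetric predictions by deconvolution

The polynomial factor in (1) leaves room for non-normal errors to be smaller. If the error is measured in units of $\sigma_\kappa/\sqrt{T\log(1/\kappa)}$, the bound in (1) tends to zero as $\kappa\to0$ at all frequencies $|\omega|>\sqrt2$. We now show that all frequencies below $1$ can be used.

Call $\rho$ a *target density* if it is an even continuous probability density, $\rho(y)\le C/(1+y^2)$, and $\hat\rho$ vanishes outside $[-c_\rho,c_\rho]$ for some $c_\rho<1$. An example is the Fejér density $(1-\cos c_\rho y)/(\pi c_\rho y^2)$.

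**Theorem 3.** *Let $\rho$ be a target density. For every sufficiently small $\kappa$ there is a $\kappa$-de-biased predictor with $\Delta_T(\theta)=O_P(1)$ throughout $\mathfrak M_T(\kappa)$ and with the following property. For every fixed $\kappa_1\in(0,\kappa_0]$, every $\theta$, every sequence in $\mathfrak M_T(\kappa_1)$ and every bounded Lipschitz $g$,*
$$\lim_{\kappa\to0}\limsup_{T\to\infty}\bigg|\mathbb E_\theta\,g\bigg(\frac{\sqrt{\log(1/\kappa)}}{\sigma_\kappa(\theta)}\,\Delta_T(\theta)\bigg)-\int g\rho\bigg|=0.$$

In an informative market Algorithm 1 finishes quickly and can be run many times. Averaging the runs would destroy symmetry, because the market controls their number.

We instead draw the prediction from a density that is updated after each run. The conditional mean of each update is symmetric about the true value, whatever that value is. Together, the updates move almost all the mass into a narrow peak.

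Put $\rho_n(y)=\sqrt{\log n}\,\rho(y\sqrt{\log n})$.

**Lemma 5.** *For all large $n$ there are an even probability density $\beta$, a real function $U(y,x)$ and a number $M$ with the following properties.*

1. *$\int U(y,x)\,dy=0$ and $|U(y,x)|+|\partial_xU(y,x)|\le M\beta(y)$.*
2. *For every $t\in\mathbb R$, the function $y\mapsto\mathbb E\,U(t+y,t+Z)$ is even.*
3. *Given numbers $X_0,\dots,X_n$, define $\beta_0=\beta$ and*
$$\beta_j=\beta_{j-1}+\frac{\iota_j}{n}\,U(\cdot,X_j-X_0),\qquad \iota_j=\mathbf 1\{\beta_{j-1}\ge M\beta/n\text{ everywhere}\}.\tag{10}$$
*There are numbers $\delta_n\to0$ and open sets $\mathcal G_n\subset\mathbb R^{n+1}$ of standard Gaussian measure tending to one such that, whenever $(X_j-\psi)_{j=0}^n\in\mathcal G_n$,*
$$\beta_n(y)\ge(1-\delta_n)\,\rho_n(X_0+y-\psi)\qquad\text{for all }y.$$

By property 1, every $\beta_j$ is a probability density, and $\beta_j\le(1+M)\beta$.

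*Proof of Theorem 3.* Put $\varepsilon=1/\log(1/\kappa)$, $n=\lfloor\varepsilon^2/\kappa\rfloor$ and $b=(1-2\varepsilon)T$. Take $G$ from (8).

After the pilot periods, perform consecutive runs $j=0,1,\dots,n$ of Algorithm 1. Start a run $j\ge1$ only if at most $\varepsilon T$ periods have elapsed. Let $N$ be the index of the last run started.

With $\tilde s=|v|_G/\sqrt b$, put $X_j=\hat\psi_j/\tilde s$ and $\psi^*=\psi/\tilde s$. Compute $\beta_N$ by (10), and let $Y$ be $X_0$ plus a draw from $\beta_N$. The prediction is $\hat f_T=A'(\tilde sY)$.

*Symmetry.* Fix $\kappa$, so that $n$ and $M$ are fixed, and consider any sequence in $\mathfrak M_T(\kappa)$. For large $T$, every run starts with at least $(1-\varepsilon)T$ periods left, so Lemma 4 applies with $c=1$. On the event of Lemma 3, the conditional law of $X_j-\psi^*$ at the start of run $j$ therefore tends uniformly to $\mathcal N(0,1)$.

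Let $g$ be odd, bounded and Lipschitz, and put $t=\psi^*-X_0$. By (10),
$$\mathbb E\,g(Y-\psi^*)=\mathbb E\!\int g(y-t)\beta(y)\,dy+\frac1n\sum_{j=1}^n\mathbb E\Big[\mathbf 1\{N\ge j\}\,\iota_j\int g(y-t)\,U(y,X_j-X_0)\,dy\Big].$$
The first term tends to zero because $\beta$ and the normal law are symmetric.

In the $j$-th summand, $t$ and $\mathbf 1\{N\ge j\}\iota_j$ are determined before run $j$. By property 1, the integral is a bounded Lipschitz function of $X_j$, uniformly in $t$. We may thus replace $X_j-X_0$ by $t+Z$ at a cost of $o(1)$. The resulting conditional expectation is zero by property 2.

The variable $Y-\psi^*$ is tight because $\beta_N\le(1+M)\beta$. By the delta method and (9),
$$\Delta_T(\theta)=\bar\sigma(\theta)\,(Y-\psi^*)+o_P(1),\qquad \bar\sigma(\theta)=(1+O(\varepsilon))\,\sigma_\kappa(\theta),\tag{11}$$
where $\bar\sigma(\theta)$ is deterministic. So $\Delta_T(\theta)$ is tight and all its limit points are symmetric. The predictor is therefore $\kappa$-de-biased.

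*Accuracy.* Lemma 1 gives $G\preceq C\kappa I$. In a market of $\mathfrak M_T(\kappa_1)$, Lemma 4 thus applies with $c=\kappa_1/(C\kappa)$. With probability tending to one, the first $n$ runs take at most $C\varepsilon^2T/\kappa_1+o(T)$ periods. For small $\kappa$ this is below $\varepsilon T/2$, so $N=n$.

The vector $(X_j-\psi^*)_{j=0}^n$ then converges to a standard Gaussian vector. Since $\mathcal G_n$ is open, the lower limit of the probability that this vector lies in $\mathcal G_n$ is at least the Gaussian measure of $\mathcal G_n$.

On that event, the conditional law of $Y-\psi^*$ is within total variation $\delta_n$ of $\rho_n$. The claim follows from (11) and $\log n\sim\log(1/\kappa)$. $\square$

Lemmas 2 and 5 also give the result on optional stopping, in which symmetry is exact.

**Proposition 2.** *Let $X_0,\dots,X_n$ be i.i.d. $\mathcal N(\psi,1)$, and let $Y_j$ be a randomized estimator based on $X_0,\dots,X_j$. Suppose $Y_N-\psi$ is symmetric for every $\psi\in\mathbb R$ and every stopping time $N\le n$ of the observations. Then*
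$$\big|\mathbb E_\psi\,e^{i\omega(Y_n-\psi)}\big|\le2(n+1)\,e^{-\omega^2/2}.$$
*Conversely, for every target density $\rho$, such estimators can be chosen for each $n$ so that $\sqrt{\log n}\,(Y_n-\psi)\Rightarrow\rho$.*

## 5. Conclusion and future directions

A demand prediction that is centered and normal under all feedback can use only the information that is guaranteed in advance. A merely symmetric prediction can gain a logarithmic factor. When no guarantee is known, the rate sought by Wang et al. can be improved to any rate short of $T^{-1/2}$, and no further.

Two matters remain open. First, we have located the frequency cutoff in Section 4.3 only between $1$ and $\sqrt2$, so the constant in the last row of the table is undetermined. Second, our lower bounds use markets that depend on the horizon, as the model permits. Requiring symmetry only in markets that are fixed for all horizons is a weaker condition, which we have not analyzed.

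## Proofs of Statements

### EC.1. Proof of Lemma 1

The upper bounds follow from $Q_{\gamma,\pi}\succeq\kappa I$, $\|v\|\le1$ and $A''\le1$.

Since $|(\log A'')'|\le1$, we have $Q_{\gamma,\pi}(\theta')\preceq e^{\|\theta-\theta'\|}Q_{\gamma,\pi}(\theta)$ for all $\theta,\theta'$. This gives continuity.

By (A2), there is a unit vector $u\perp\phi(p_0,x_0)$ with $\langle v,u\rangle\ne0$. The law $(1-\kappa/\kappa_0)\delta_{x_0}+(\kappa/\kappa_0)\gamma_0$ is $\kappa$-diverse. With the constant price $p_0$, its information satisfies $u^\top Qu\le\kappa/\kappa_0$. Hence
$$v^\top Q^{-1}v\ge\frac{\langle v,u\rangle^2}{u^\top Qu}\ge\frac{\kappa_0\langle v,u\rangle^2}{\kappa}.$$
Finally, $A''(\langle v,\theta\rangle)$ is bounded away from zero on $\Theta$. $\square$

### EC.2. Proof of Proposition 1

Group the periods in pairs. Pair $j$ has contexts $c_j/2$ and $c_j$, with $c_j$ specified below. Define
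$$r_j=\frac{2d_{2j-1}-d_{2j}}{\sqrt5}=\frac{2\xi_{2j-1}-\xi_{2j}}{\sqrt5},\qquad g_j=\frac{\xi_{2j-1}+2\xi_{2j}}{\sqrt5},\qquad R_j=\sum_{i\le j}r_i.$$
All the $r_j$ and $g_j$ are independent standard normal variables.

Fix $K>0$ and $\lambda\in(0,1)$. Let $c_{j+1}=1$ if $R_j>K\sqrt j$, and $c_{j+1}=\lambda$ otherwise. This rule uses only observed demands, and it is $\lambda^2/4$-diverse.

*Wald's interval.* Condition on $r_1,\dots,r_{\lfloor T/2\rfloor}$. These variables determine $x_1,\dots,x_T$. The sum $\sum_t x_t\xi_t$ is a linear combination of the $g_j$ and, for odd $T$, of $\xi_T$. Its conditional law is therefore $\mathcal N(0,\sum_t x_t^2)$, and Wald's interval is exact.

*The whitening interval.* Let $b=2T^\upsilon/3$ and $N=\max\{j:\sum_{i\le j}c_i\le b\}$. Then $b-1\le N\le b/\lambda=o(T)$. The first $N$ pairs receive full weights, and all pairs after pair $N+1$ receive weight zero.

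Since $\xi_{2j-1}+\xi_{2j}=(r_j+3g_j)/\sqrt5$, the studentized error equals
$$\frac{R_N/\sqrt N+3Z}{\sqrt{10}}+o_P(1),$$
where $Z=N^{-1/2}\sum_{j\le N}g_j$ is standard normal and independent of $(r_j)$.

Let $B$ be a standard Brownian motion, and let $O(t)$ be the Lebesgue measure of $\{s\le t:B_s>K\sqrt s\}$. Let $\tau_\lambda$ be the unique solution of $\lambda t+(1-\lambda)O(t)=1$. Almost surely, $B$ spends zero time on the boundary $K\sqrt s$. Donsker's theorem and the continuous mapping theorem therefore give
$$R_N/\sqrt N\Rightarrow B_{\tau_\lambda}/\sqrt{\tau_\lambda}.$$

The process $e^{-s/2}B_{e^s}$ is stationary and ergodic, so $O(\infty)=\infty$. As $\lambda\downarrow0$, the time $\tau_\lambda$ thus increases to $\tau_0=\inf\{t:O(t)=1\}<\infty$. Since $O(t)<1$ for $t<\tau_0$, continuity of $B$ gives $B_{\tau_0}\ge K\sqrt{\tau_0}$.

Let $z$ be the normal critical value. The upper limit as $\lambda\downarrow0$ of the limiting coverage is at most $\Pr[K+3Z\le\sqrt{10}\,z]$. Choose $K$ large and then $\lambda$ small. Neither choice depends on $\theta$ or $\upsilon$. $\square$

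### EC.3. Proof of Lemma 3

Since $A''\le1$, we have $\mathbb E[\phi_t\phi_t^\top\mid H_{t-1}]\succeq\kappa I$. Azuma's inequality, applied entrywise, gives $\sum_{t\le m}\phi_t\phi_t^\top\succeq\kappa mI/2$ with probability tending to one.

On this event the log-likelihood is strongly concave on $\Theta$, with modulus of order $m$. Comparing its values at $\tilde\theta$ and $\theta$ yields
$$\|\tilde\theta-\theta\|\le\frac Cm\Big\|\sum_{t\le m}\phi_t\xi_t\Big\|.$$
The last norm has second moment at most $m$. The error is therefore $O_P(T^{-3/8})$, uniformly over the markets. $\square$

### EC.4. Proof of Lemma 5

*Construction.* Fix an even Schwartz probability density $\zeta_0\le\zeta_0(0)$ whose Fourier transform vanishes outside $[-1,1]$. For example, take the normalized square of the Fourier transform of a smooth, even, nonnegative function supported in $[-1/2,1/2]$.

Let $\bar\beta$ be the convolution of $\zeta_0$ with the standard Cauchy density. Then $\bar\beta(y)\asymp1/(1+y^2)$ and $|\bar\beta'|\le\bar\beta$.

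Put $L=\log n$, $\epsilon=L^{-1/2}$ and $B=c_\rho\sqrt L+1/L$. Define
$$\beta(y)=\frac{\bar\beta(y/L)}{L},\qquad \zeta(s)=\frac{\zeta_0(s/L)}{\zeta_0(0)},\qquad q=(1-\epsilon)(\rho_n-\beta),$$
$$k(x)=\frac1{2\pi}\int_{-B}^Be^{i\omega x+\omega^2/2}\,d\omega,\qquad U(y,x)=\int k(x-s)\,\zeta(s)\,q(y-s)\,ds.$$
The function $q$ is even and has integral zero, and $k$ is real.

*Property 1.* We have $\rho_n\le CL^{3/2}\beta$ and $\beta(y-s)\le C(1+s^2/L^2)\beta(y)$. Hence
$$\zeta(s)\,|q(y-s)|\le\bar\zeta(s)\,\beta(y),\qquad \bar\zeta(s)=CL^{3/2}(1+s^2/L^2)\,\zeta(s).\tag{12}$$
Property 1 follows from Fubini's theorem, with
$$M=(\|k\|_\infty+\|k'\|_\infty)\int\bar\zeta=O\big(L^{7/2}n^{c_\rho^2/2}\big).$$
Since $c_\rho<1$, we have $M/\sqrt n=o(\epsilon)$.

*Property 2.* For large $n$, the integrable function $s\mapsto\zeta(s)q(y-s)$ has Fourier transform supported in $[-B,B]$. Also,
$$\mathbb E\,k(t+Z-s)=\frac1{2\pi}\int_{-B}^Be^{i\omega(t-s)}\,d\omega.$$
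Fourier inversion gives
$$\mathbb E\,U(y,t+Z)=\zeta(t)\,q(y-t).\tag{13}$$
Property 2 follows because $q$ is even.

*Property 3.* Write $z_j=X_j-\psi$ and $t=-z_0$, so that $X_j-X_0=t+z_j$. Define
$$\Xi_j(s)=\frac1n\sum_{i=1}^j\big\{k(t+z_i-s)-\mathbb E\,k(t+Z-s)\big\},$$
where the expectation is over $Z$ only. Let
$$\mathcal G_n=\Big\{|z_0|<L^{1/4},\ \ \max_{j\le n}\int|\Xi_j|\,\bar\zeta<\epsilon/4\Big\}.$$
This set is open, by dominated convergence.

For independent standard normal $z_j$, Doob's inequality, applied given $z_0$, yields $\mathbb E\max_j|\Xi_j(s)|\le2\|k\|_\infty/\sqrt n$. The maximum in the definition of $\mathcal G_n$ thus has mean at most $2M/\sqrt n=o(\epsilon)$. So the Gaussian measure of $\mathcal G_n$ tends to one.

On $\mathcal G_n$ we have $|t|/L=o(\epsilon)$. Therefore, for large $n$,
$$(1-\epsilon)\,\beta(y-t)\le(1-\epsilon)\,e^{|t|/L}\beta(y)\le(1-\epsilon/2)\,\beta(y).$$
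Suppose that $\iota_1=\dots=\iota_j=1$. Then (12), (13) and $0\le\zeta\le1$ give
$$\begin{aligned}
\beta_j(y)&=\beta(y)+\frac jn\,\zeta(t)\,q(y-t)+\int\Xi_j(s)\,\zeta(s)\,q(y-s)\,ds\\
&\ge\frac\epsilon4\,\beta(y)+\frac jn\,(1-\epsilon)\,\zeta(t)\,\rho_n(y-t).
\end{aligned}$$
Since $\epsilon/4\ge M/n$, the next indicator also equals one. By induction, the inequality holds for $j=n$.

Finally, $y-t=X_0+y-\psi$, and $(1-\epsilon)\zeta(t)\to1$ uniformly over $|t|<L^{1/4}$. $\square$

### EC.5. Proof of Proposition 2

For $1\le j\le n$, define
$$D_j(h)=\tfrac12\,\mathbb E_h\big[e^{i\omega Y_j}-e^{i\omega Y_{j-1}}\,\big|\,X_0,\dots,X_{j-1}\big],$$
and let $D_0(h)=\frac12\mathbb E_he^{i\omega Y_0}$. Each $D_j$ integrates a function bounded by one against the $\mathcal N(h,1)$ density. It is therefore entire, with $|D_j(x+iy)|\le e^{y^2/2}$.

Let $E$ be any event determined by $X_0,\dots,X_{j-1}$. Compare the stopping time $j-1$ with the stopping time that equals $j$ on $E$ and $j-1$ elsewhere. Symmetry under both shows that, for each real $h$, the number $e^{-i\omega h}D_j(h)$ is almost surely real. For $j=0$, use the stopping time zero.

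The laws of the observations under different $h$ are equivalent. Taking rational $h$ and using continuity, we find that almost surely this holds for all real $h$ at once. Lemma 2 gives $|D_j(\psi)|\le e^{-\omega^2/2}$. Taking expectations and summing over $j$ proves the bound.

For the converse, let $Y_j$ be $X_0$ plus a draw from the density $\beta_j$ of (10). The expansion in the proof of Theorem 3 applies to any stopping time $N$. All its terms vanish exactly, because the observations are exactly normal. Property 3 of Lemma 5 gives $\sqrt{\log n}\,(Y_n-\psi)\Rightarrow\rho$. For the finitely many $n$ not covered by Lemma 5, take $Y_j=X_0$. $\square$
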